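# Penalized expectile versus penalized quantile regression: sharp limits to the benefit of heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalized expectile regression has been recommended as an alternative to penalized quantile regression for heteroscedastic data. This paper asks how much advantage heteroscedasticity itself can give it. We assume a fixed number of predictors, errors that differ only in scale, and matched expectile and quantile levels. The asymptotic relative efficiency for a linear combination of the active coefficients is then its homoscedastic value times a factor that depends only on the combination, the predictors and the scales. We find the exact range of this factor when the largest scale is at most $K$ times the smallest. For $K=2$ it runs from about $0.708$ to about $1.0012$. For unrestricted scales, we find its supremum for every design whose directions are dense. In dimension at least two this supremum is at least $27(1+\sqrt2)/64\approx1.0185$. We characterize the designs with equality, which include all centered elliptical designs without an intercept.

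**Keywords** Asymptotic relative efficiency · Expectile regression · Heteroscedasticity · Kantorovich inequality · Quantile regression

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) and expectile regression (Newey and Powell 1987) both describe a conditional distribution away from its center. Both have been combined with the SCAD (Fan and Li 2001) and adaptive LASSO (Zou 2006) penalties. For a fixed number of predictors, oracle properties were obtained by Wu and Liu (2009) for quantiles and by Liao et al. (2019) for expectiles. Gu and Zou (2016) treat expectiles in high dimensions.

Liao et al. (2019) also compare the two methods at matched levels, where they estimate the same coefficients. They conclude that expectile regression estimates and selects better when heteroscedasticity is present. However, both of their simulation models are heteroscedastic, and the errors are normal or close to normal. The effect of unequal scales is therefore not separated from that of the error distribution. We ask whether heteroscedasticity can favor expectile regression at all and, if so, by how much.

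Up to constants, the two asymptotic covariance matrices are those of ordinary least squares and of least squares weighted by the inverse scale. Neither weighting is efficient. Classical results compare one inefficient estimator with the efficient one through the Kantorovich inequality (Watson 1967; Marshall and Olkin 1990). If the scales vary by a factor of at most $K$, these results bound the gain of expectile regression by $(K+1)^2/(4K)$. They give no bound for unrestricted scales.

The closest work is that of Bryan et al. (2024). Following Szroeter (1994), they compare misweighted and ordinary least squares directly, and they characterize the weights that never increase the determinant of the covariance matrix. Inverse-scale weights qualify, so heteroscedasticity favors quantile regression in terms of generalized variance. A determinant does not control individual coefficients, however, and variable selection depends on these.

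We make three contributions for scale heteroscedasticity in fixed dimension.

(i) We find the largest possible gain for each $K$. It exceeds one, but only by about $(\log K)^4/192$ for $K$ near one, whereas the classical bound allows about $(\log K)^2/4$.

(ii) For each design with dense directions, we find the largest gain over all scale functions, and we identify the designs for which it is smallest.

(iii) We characterize the worst-case variance ratio of any two weighted least squares estimators whose weights and variances lie in a compact set of positive values.

Section 2 introduces the model, and Sect. 3 states the results. Section 4 evaluates them for the simulation settings of Liao et al. (2019), and Sect. 5 discusses their scope. The proofs are in the Appendix.

## 2 Matched expectiles and quantiles

Let $(X_i,\sigma_i,\eta_i)$ be independent copies of $(X,\sigma,\eta)$, where $X\in\mathbb R^p$, $\sigma>0$, and $\eta$ is independent of $(X,\sigma)$. We observe $X_i$ and

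$$y_i=X_i^{\mathrm T}\beta_0+\sigma_i\eta_i,\qquad i=1,\dots,n. \tag{1}$$

Fix $\tau\in(0,1)$. We assume that the $\tau$th expectile of $\eta$ is zero and put $\alpha=P(\eta<0)$. Then $X^{\mathrm T}\beta_0$ is both the conditional $\tau$th expectile and the conditional $\alpha$th quantile of the response.

The linear location–scale model $y=X^{\mathrm T}b+(X^{\mathrm T}\zeta)\epsilon$ has this form for every $\tau$, with $\eta$ equal to $\epsilon$ minus its $\tau$th expectile. The pairing of $\tau$ with $\alpha$ is the one used by Liao et al. (2019).

The two loss functions are

$$\ell_E(e)=|\tau-I(e<0)|\,e^2,\qquad \ell_Q(e)=|\alpha-I(e<0)|\,|e|.$$

## 3 Relative efficiency of the penalized estimators

For $\ell=\ell_E$ or $\ell_Q$, consider the objective function

$$\sum_{i=1}^n\ell(y_i-X_i^{\mathrm T}\beta)+n\sum_{j=1}^p p_{\lambda_n}(|\beta_j|). \tag{2}$$

The penalty is SCAD or the adaptive LASSO penalty $\lambda_n|\beta_j|/|\tilde\beta_j|^\gamma$, where $\gamma>0$ and $\tilde\beta$ is the unpenalized fit with the same loss. Let $x\in\mathbb R^q$ collect the active predictors. We call its distribution the *design*.

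### 3.1 Asymptotic properties

**Condition 1:** The error $\eta$ has finite variance and a bounded density $f$ that is continuous and positive at zero.

**Condition 2:** $E\{(\sigma^2+\sigma^{-1})\|X\|^2\}<\infty$, and $E(XX^{\mathrm T})$ is nonsingular.

Write $\Sigma_k=E(\sigma^kxx^{\mathrm T})$ and

$$V_E=\Sigma_0^{-1}\Sigma_2\Sigma_0^{-1},\qquad V_Q=\Sigma_{-1}^{-1}\Sigma_0\Sigma_{-1}^{-1},$$

$$\kappa_E=\frac{E\{|\tau-I(\eta<0)|^2\eta^2\}}{\{\tau(1-\alpha)+(1-\tau)\alpha\}^2},\qquad \kappa_Q=\frac{\alpha(1-\alpha)}{f(0)^2}.$$

The following proposition is standard. Part (a) is the random-design form of the oracle results cited above.

**Proposition 1** *Assume Conditions 1 and 2, and let $\kappa V$ denote $\kappa_EV_E$ or $\kappa_QV_Q$ according to the loss.*

*(a) For the adaptive LASSO, let $\sqrt n\lambda_n\to0$ and $n^{(1+\gamma)/2}\lambda_n\to\infty$. Then the inactive coefficients are estimated as zero with probability tending to one, and $\sqrt n$ times the error in the active coefficients converges in law to $N(0,\kappa V)$. The same holds for a local minimizer under SCAD if $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.*

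*(b) Take $x=X$. Let $\beta_{0j}=b/\sqrt n$ for one $j$, with the other coefficients fixed and nonzero. Use the adaptive LASSO with $n^{(1+\gamma)/2}\lambda_n\to\lambda_0$, where $\lambda_0$ gives limiting selection probability $\delta\in(0,1)$ when $b=0$. Then*

$$P(\hat\beta_j\ne0)\to P\big\{|N(b/\sqrt{\kappa V_{jj}},1)|>\Phi^{-1}(1-\delta/2)\big\}.$$

For a linear combination with coefficient vector $c\ne0$, the efficiency of expectile regression relative to quantile regression is therefore

$$\mathrm{ARE}(c)=\frac{\kappa_Q}{\kappa_E}\,R(c),\qquad R(c)=\frac{c^{\mathrm T}V_Qc}{c^{\mathrm T}V_Ec}. \tag{3}$$

By part (b), the same quantity decides which method detects a weak predictor more often at equal false selection rates.

The first factor in (3) depends only on the error distribution and the level. The second equals one when $\sigma$ is constant. Thus heteroscedasticity favors expectile regression exactly when $R(c)>1$.

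### 3.2 Sharp bounds

For $K>1$, put $a=(K+1)/(2\sqrt K)$ and $t=(\sqrt{a^2+8}-a)/2$, and define

$$L(K)=\frac{27K^2(K+1)^2}{4(K^2+K+1)^3},\qquad U(K)=\frac{4}{t^2(3-t^2)^2}.$$

**Theorem 1** (Bounded scale ratio). *Assume Condition 2 and $m\le\sigma\le Km$ for some $m>0$. Then, in every dimension and for every $c\neq0$,*

$$L(K)\le R(c)\le U(K).$$

*For every $K>1$, each bound is attained by a single slope coefficient in a linear location–scale model. The upper bound is also attained by a fitted value in the simple regression $x=(1,\sigma)^{\mathrm T}$ with three design points.*

*Remark 1* As $K\downarrow1$,

$$U(K)-1\sim\frac{(\log K)^4}{192},\qquad 1-L(K)\sim\frac{3(\log K)^2}{4}.$$

The possible gain is of fourth order, while the possible loss is of second order. As $K\to\infty$, $U(K)\sim K/36$, one ninth of the Kantorovich bound. The lower bound follows from the chord argument of Mond and Pečarić (see Furuta et al. 2005). The new part of the theorem is the upper bound.

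Since $U(K)$ is unbounded, a bound for unrestricted scales must involve the design. For linear forms $u,v$ in $x$ with $E(uv)>0$, define

$$\Gamma(u,v)=\frac{E(u^2)\,\{E(uv)\}^2}{\{E(|u|^{4/3}|v|^{2/3})\}^3},\qquad G=\sup_{u,v}\Gamma(u,v).$$

**Condition 3:** The real multiples of the points in the support of $x$ are dense in $\mathbb R^q$.

This holds for nondegenerate centered elliptical designs. It also holds for $x=(1,z^{\mathrm T})^{\mathrm T}$ when $z$ has full support.

**Theorem 2** (Arbitrary scale). *Fix a design with $\Sigma_0$ finite and nonsingular. Let $c\ne0$ and $v=c^{\mathrm T}\Sigma_0^{-1}x$. For every $\sigma$ with $\Sigma_2$ and $\Sigma_{-1}$ finite,*

$$R(c)\le\sup_u\Gamma(u,v).$$

*Under Condition 3, the right-hand side equals the supremum of $R(c)$ over scale functions $\sigma(x)$ that are bounded away from zero and infinity. In that case $\sup_{\sigma,c}R(c)=G$.*

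We next minimize $G$ over designs. Let $\tilde x=\Sigma_0^{-1/2}x$, and define a symmetric measure of mass $q$ on the unit sphere by

$$\nu(D)=\tfrac12E\big[\|\tilde x\|^2\{I(\tilde x/\|\tilde x\|\in D)+I(-\tilde x/\|\tilde x\|\in D)\}\big].$$

**Theorem 3** (Extremal designs). *Let $q\ge2$, and let $\Sigma_0$ be finite and nonsingular. Then*

$$G\ge G_0=\frac{27(1+\sqrt2)}{64},$$

*with equality if and only if $\nu$ is rotation invariant. In particular, $\sup_{\sigma,c}R(c)=G_0$ for every centered elliptical design.*

Hence, for every design satisfying Condition 3 with $q\ge2$, some scale function raises the relative efficiency of expectile regression by more than 1.8% for some $c$. For a centered elliptical design, no scale function raises it by more than 1.85%.

*Remark 2* Suppose that $x=(1,z^{\mathrm T})^{\mathrm T}$, with $z$ centered elliptical. If $\sigma$ is an even function of $z$, the matrices $\Sigma_k$ are block diagonal. Since $G=1$ in dimension one, $R(c)\le G_0$ still holds. If $z$ is normal and $\sigma$ is arbitrary, $G$ is finite and has the same value for all $q\geq3$. Indeed, the normalized pairs $(u,v)$ then range over a fixed compact family of bivariate normal laws, on which the denominator of $\Gamma$ is continuous and positive.

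Linear scale functions, which are common in simulations, permit a more specific conclusion.

**Theorem 4** (Linear scale). *Assume Condition 2. Let $x=(1,z^{\mathrm T})^{\mathrm T}$, and let $\sigma$ be a nonconstant linear form in $x$.*

*(a) If $\sigma^2$ is not almost surely a linear form in $x$, then $R(c)>1$ for some $c$.*

*(b) Suppose that $z$ is an invertible affine image of $(\sigma,r)$, where $E(r\mid\sigma)=0$ and $E(rr^{\mathrm T}\mid\sigma)$ is a scalar multiple of the identity. Then $R(c)\le1$ for every combination of the slopes, that is, whenever the intercept component of $c$ is zero.*

### 3.3 Comparison of two weightings

The upper bound in Theorem 1 is an instance of a general principle. Let $s$ be the true variance of an observation, and let $h_1,h_2$ be two working variances. Least squares with weights $1/h_k$ has asymptotic covariance matrix

$$W_k=\{E(xx^{\mathrm T}/h_k)\}^{-1}E(s\,xx^{\mathrm T}/h_k^2)\{E(xx^{\mathrm T}/h_k)\}^{-1}.$$

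The choice $(s,h_1,h_2)=(\sigma^2,1,\sigma)$ gives $W_1=V_E$ and $W_2=V_Q$.

**Theorem 5** (Two weightings). *Let $\mathcal T\subset(0,\infty)^3$ be compact, with $h_2/h_1$ nonconstant on $\mathcal T$, and let $C>0$. The following are equivalent.*

*(a) $CW_1-W_2$ is positive semidefinite in every dimension, for every law of $(x,s,h_1,h_2)$ with $(s,h_1,h_2)\in\mathcal T$ and $\Sigma_0$ finite and nonsingular.*

*(b) There are real numbers $\lambda,\mu$ such that the matrix*

$$\begin{pmatrix}(C-1)s&s-\lambda h_1-\mu h_2\\ s-\lambda h_1-\mu h_2&2\mu h_2-s\end{pmatrix} \tag{4}$$

*is positive semidefinite at every point of $\mathcal T$.*

**Corollary 1** *Let $(s,h)$ range over a compact subset of $(0,\infty)^2$ on which $h$ is nonconstant. The weights $1/h$ are at least as good as equal weights, for every design and every linear combination, if and only if $h$ is proportional to $s-\lambda$ for some $\lambda\le\frac12\min s$.*

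*Remark 3* The determinant criterion of Bryan et al. (2024) requires only $1\le h/h'\le2s/s'-1$ whenever $s\ge s'$. The choice $h=\sqrt s$ meets that condition, but it fails Corollary 1 once $s$ takes three values. Their trace comparison (Corollary 2 in the October 2024 version) therefore needs a normalization of the design, such as orthonormal columns. A trace inequality valid in every parametrization would imply domination for every linear combination.

## 4 Numerical illustration

The numbers in this section are evaluations of the formulas above. Table 1 compares Theorem 1 with the classical bound.

**Table 1** Exact range of $R(c)$ and the Kantorovich upper bound

| $K$ | $L(K)$ | $U(K)$ | $(K+1)^2/(4K)$ |
|---|---|---|---|
| 1.7 | 0.814 | 1.0004 | 1.072 |
| 2 | 0.708 | 1.0012 | 1.125 |
| 3 | 0.442 | 1.0074 | 1.333 |
| 5 | 0.204 | 1.0331 | 1.800 |
| 10 | 0.060 | 1.1346 | 3.025 |

For $K=5$, the extremal simple regression has $\sigma=1,2,5$ with probabilities $5/11,5/11,1/11$. The fitted value at $\sigma=5/3$ has $R=125/121$.

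Settings 1 and 2 of Liao et al. (2019) have $K=2$ and $K=1.7$. In those settings heteroscedasticity can raise the asymptotic relative efficiency of expectile regression by at most 0.12% and 0.05%, respectively.

In Setting 1, $\sigma=1+X_3$ is uniform on $[1,2]$ and $X_2=X_1+X_3+Z$. Theorem 4(b) applies with $r=(X_1,Z)$, at levels where all four coefficients are active. In the coordinates $(1,\sigma,X_1,Z)$, the slope blocks of $V_E$ and $V_Q$ are

$$\operatorname{diag}\Big(\frac{144}5,\frac73,\frac73\Big),\qquad \operatorname{diag}\Big(\frac{1-3l+7l^2/3}{(3l/2-1)^2},\frac1{l^2},\frac1{l^2}\Big),$$

where $l=\log2$. This gives $R\approx0.892$ for the original coefficients of $X_1$ and $X_2$, and $R\approx0.914$ for that of $X_3$.

**Table 2** Asymptotic relative efficiency in Setting 1 with normal errors

| $\tau$ | Constant scale | $X_1$, $X_2$ | $X_3$ |
|---|---|---|---|
| 0.50 | 1.57 | 1.40 | 1.44 |
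| 0.25, 0.75 | 1.51 | 1.35 | 1.38 |
| 0.10, 0.90 | 1.37 | 1.22 | 1.25 |

Table 2 shows that expectile regression is the more efficient method here. Its advantage comes from the normal errors, and heteroscedasticity reduces it for every slope.

## 5 Discussion

When errors differ only in scale, and either the scale ratio is moderate or the design is centered elliptical, heteroscedasticity gives almost no reason to prefer expectile regression. It can give a substantial reason to prefer quantile regression. Neither covariance matrix $V_E$ nor $V_Q$ dominates the other in general, and Theorems 1–3 measure the possible gain for expectiles exactly.

The results concern first-order asymptotics with fixed $p$ and deterministic tuning. They do not cover validation-based tuning in small samples, or errors whose shape changes with the predictors. For normal predictors with an intercept, Theorem 2 gives the sharp constant as a finite-dimensional maximum, which we have not evaluated.

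## Appendix: Proofs of theorems

### Proof of Proposition 1

Put $\epsilon_i=\sigma_i\eta_i$ and $\psi=\ell'$, and define

$$Z_n(\theta)=\sum_i\{\ell(\epsilon_i-X_i^{\mathrm T}\theta/\sqrt n)-\ell(\epsilon_i)\},\qquad S_n=n^{-1/2}\sum_i\psi(\epsilon_i)X_i.$$

The summands of $S_n$ have mean zero and finite variance. Let $\rho(e,d)=\ell(e-d)-\ell(e)+d\psi(e)$, and let $\rho_n=\rho(\sigma\eta,X^{\mathrm T}\theta/\sqrt n)$.

For $\ell_E$, we have $0\le\rho(e,d)\le d^2$. Hence $n\rho_n\to|\tau-I(\eta<0)|(X^{\mathrm T}\theta)^2$ in $L^1$.

For $\ell_Q$, the identity of Knight (1998) gives $\rho(e,d)=\int_0^d\{I(e\le s)-I(e\le0)\}\,ds$ for $e\neq0$. This lies between $0$ and $|d|I(|e|\le|d|)$. Its conditional mean given $(X,\sigma)$ is at most $\|f\|_\infty d^2/(2\sigma)$. Dominated convergence yields

$$nE\rho_n\to\tfrac12f(0)E\{(X^{\mathrm T}\theta)^2/\sigma\},\qquad nE\rho_n^2\to0.$$

In both cases,

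$$Z_n(\theta)=-\theta^{\mathrm T}S_n+\tfrac12\theta^{\mathrm T}H\theta+o_p(1),$$

where $H=2\{\tau(1-\alpha)+(1-\tau)\alpha\}E(XX^{\mathrm T})$ or $H=f(0)E(XX^{\mathrm T}/\sigma)$. By the convexity lemma (Pollard 1991), the expansion is uniform on compact sets. Each coordinate of a subgradient lies between backward and forward difference quotients. Thus all subgradients equal $-S_n+H\theta+o_p(1)$, uniformly on compact sets. In particular, $\sqrt n(\tilde\beta-\beta_0)=H^{-1}S_n+o_p(1)$.

(a) In the variable $\theta$, the adaptive LASSO weights $\sqrt n\lambda_n|\tilde\beta_j|^{-\gamma}$ tend in probability to zero on active coordinates and to infinity on inactive ones. The centered objective is at least $Z_n(\theta)-o_p(1)\|\theta\|$, so by convexity its minimizer is $O_p(1)$. The optimality conditions then force the inactive coordinates to vanish with probability tending to one. On the active block they give $\hat\theta_1=H_{11}^{-1}S_{n1}+o_p(1)$, and the central limit theorem applies.

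For SCAD, consider the unpenalized fit on the active block, which has the same expansion. With probability tending to one, the penalty is locally constant there in the active coordinates. Its slope $\sqrt n\lambda_n$ in the other coordinates exceeds the $O_p(1)$ local Lipschitz constant of $Z_n$. This fit is therefore a local minimizer.

(b) Let $T_n=\sqrt n\tilde\beta_j$, which converges in law to $T\sim N(b,\kappa V_{jj})$. The $j$th penalty weight is $\omega_n=n^{(1+\gamma)/2}\lambda_n|T_n|^{-\gamma}=O_p(1)$, and the others are $o_p(1)$. The minimizer is again $O_p(1)$, and optimality gives

$$\sqrt n\hat\beta_j=T_n-\omega_n(H^{-1})_{jj}\,\xi_n+o_p(1),$$

where $\xi_n$ is a subgradient of $|\cdot|$ at $\hat\beta_j$. Hence the selection probability tends to $P\{|T|^{1+\gamma}>\lambda_0(H^{-1})_{jj}\}$. Calibrating at $b=0$ completes the proof. □

### Two identities

For $c\ne0$, let $w_k=c^{\mathrm T}\{E(xx^{\mathrm T}/h_k)\}^{-1}x/h_k$. This is the unique variable such that $h_kw_k$ is a linear form in $x$ and $E(w_kx)=c$. Moreover, $c^{\mathrm T}W_kc=E(sw_k^2)$. The difference $d=w_2-w_1$ is orthogonal to $x$, so

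$$E(h_1w_1d)=E(h_2w_2d)=0. \tag{5}$$

Expanding $w_2=w_1+d$ gives

$$\begin{aligned}&Csw_1^2-sw_2^2+2\lambda h_1w_1d+2\mu h_2w_2d\\&\qquad=(C-1)sw_1^2-2(s-\lambda h_1-\mu h_2)w_1d+(2\mu h_2-s)d^2.\end{aligned} \tag{6}$$

The right-hand side is the quadratic form of (4) at $(w_1,-d)$. By (5), its expectation is $c^{\mathrm T}(CW_1-W_2)c$.

When $(s,h_1,h_2)=(\sigma^2,1,\sigma)$, we write $v=w_1$ and $u=\sigma w_2$. These are the linear forms determined by

$$E(vx)=E(ux/\sigma)=c,\qquad\text{and}\qquad R(c)=\frac{E(u^2)}{E(\sigma^2v^2)}. \tag{7}$$

### Proof of Theorem 1

*Upper bound.* Rescaling $\sigma$ does not change $R$, so let $\sigma\in[m,M]$ with $m=K^{-1/2}$ and $M=K^{1/2}$. Then $m+M=2a$ and $mM=1$. The number $t\in(0,1)$ solves $t^2+at=2$. Since

$$(t-m)(t-M)=t^2-2at+1=3(t^2-1)<0,$$

we have $m<t<M$. Set

$$C=U(K),\qquad\mu=a+t=\frac2t,\qquad\lambda=-\frac2{3-t^2},\qquad P(\sigma)=\sigma^2-\mu\sigma-\lambda.$$

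The matrix (4) has off-diagonal entry $P(\sigma)$ and diagonal entries $(C-1)\sigma^2$ and $\sigma(2\mu-\sigma)$. The diagonal entries are positive, because $t(3-t^2)<2$ and $2\mu>M$. The determinant factors as

$$(C-1)\sigma^3(2\mu-\sigma)-P(\sigma)^2=C(\sigma-m)(M-\sigma)(\sigma-t)^2. \tag{8}$$

To verify (8), note that both sides have leading coefficient $-C$. The remaining coefficients agree because

$$\mu=a+t,\quad \mu^2-2\lambda=C(1+4at+t^2),\quad-\lambda\mu=Ct(1+at),\quad\lambda^2=Ct^2,$$

and each of these follows from $at=2-t^2$. Thus (4) is positive semidefinite on $[m,M]$. Taking expectations in (6) gives $R(c)\le C$.

*Attainment of the upper bound.* We have

$$P(t)=-\frac{(1-t^2)(4-t^2)}{3-t^2}<0.$$

At $\sigma\in\{m,M\}$, substituting $\sigma^2=2a\sigma-1$ gives

$$P(\sigma)=(1-t^2)\Big(\frac{2\sigma}t-\frac1{3-t^2}\Big)>0,$$

since $2m/t>1/(at)=1/(2-t^2)$.

Let $(s_1,s_2,s_3)=(m,t,M)$ and $\delta_j=\prod_{k\ne j}(s_j-s_k)^{-1}$. Then $\delta_j$ has the sign of $P(s_j)$, and $\sum\delta_j=\sum\delta_js_j=0$. Let $\sigma$ equal $s_j$ with probability proportional to $\delta_js_j/P(s_j)$, and take $x=(1,\sigma)^{\mathrm T}$. Put

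$$w_1=2\mu-\sigma,\qquad w_2=\mu-\lambda/\sigma.$$

Both $w_1$ and $\sigma w_2$ are linear forms in $x$, and $d=P(\sigma)/\sigma$ is orthogonal to $x$. Hence $w_1,w_2$ are the variables associated with $c=E(w_1x)$. The right-hand side of (6) equals $(2\mu-\sigma)/\sigma$ times (8), which vanishes at all three points. Therefore $R(c)=C$.

Since $c_1=Ew_1>0$, this combination is proportional to the fitted value at $s_0=c_2/c_1$. Now let $\xi$ be an independent symmetric sign, and take $x=(1,\sigma,\xi,\xi(\sigma-s_0))^{\mathrm T}$. Each $\Sigma_k$ is block diagonal, and its second block is that of the design $(1,\sigma-s_0)$. The coefficient of $\xi$ thus has $R=C$.

*Lower bound.* Normalize so that $\sigma\in[1,K]$ and $\Sigma_0=I$. Put $A=K^2+K+1$ and $B=K(K+1)$. The inequality $(\sigma-1)(\sigma-K)(\sigma+K+1)\le0$ is equivalent to $\sigma^2\le A-B/\sigma$. Also,

$$y^2(A-By)\le\frac{4A^3}{27B^2}=\frac1{L(K)}\qquad(y>0),$$

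with equality at $y_0=2A/(3B)\in(1/K,1)$. Applying this to the eigenvalues of $\Sigma_{-1}$ gives, in the positive semidefinite order,

$$V_E=\Sigma_2\preceq AI-B\Sigma_{-1}\preceq\Sigma_{-1}^{-2}/L(K)=V_Q/L(K).$$

Equality holds for the coefficient of $\xi$ when $x=(1,\sigma,\xi)^{\mathrm T}$, $\sigma\in\{1,K\}$ and $E\sigma^{-1}=y_0$. □

### Proof of Theorem 2

Let $u,v$ satisfy (7), and write $J=E(|u|^{4/3}|v|^{2/3})$. Then $E(uv)=E(u^2/\sigma)>0$. By Hölder's inequality,

$$J=E\{(u^2/\sigma)^{2/3}(\sigma^2v^2)^{1/3}\}\le\{E(uv)\}^{2/3}\{E(\sigma^2v^2)\}^{1/3}.$$

Consequently,

$$R(c)\le\Gamma(u,v). \tag{9}$$

For the converse, fix any $u=b^{\mathrm T}x$ with $E(uv)=b^{\mathrm T}c>0$. The corresponding $J$ is finite and positive. Consider the convex cone

$$\mathcal C=\{E(\omega(x)\,u\,x):\omega\ge0\text{ bounded and measurable}\}.$$

A vector $g$ lies in its dual cone exactly when $(g^{\mathrm T}x)(b^{\mathrm T}x)\ge0$ almost surely. By Condition 3, this inequality then holds on all of $\mathbb R^q$, so $g$ is a nonnegative multiple of $b$. The closure of $\mathcal C$ is therefore $\{y:b^{\mathrm T}y\ge0\}$. A convex set in $\mathbb R^q$ contains the interior of its closure, so $\mathcal C$ contains every $y$ with $b^{\mathrm T}y>0$.

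Let $\omega_N$ be $|v/u|^{2/3}$ truncated to $[1/N,N]$, with $\omega_N=N$ where $u=0$. Then

$$E(u^2\omega_N)\le J+E(u^2)/N,\qquad E(v^2/\omega_N^2)\le J+E(v^2)/N^2.$$

Take $0<k<E(uv)/J$. For large $N$, the vector $y=c-kE(\omega_Nux)$ satisfies $b^{\mathrm T}y>0$. Hence $y=E(\omega ux)$ for some bounded $\omega\ge0$.

Define $1/\sigma=k\omega_N+\omega$. This scale function is bounded away from zero and infinity, and $u,v$ satisfy (7). Since $\sigma\le1/(k\omega_N)$,

$$R(c)\ge\frac{k^2E(u^2)}{J+E(v^2)/N^2}.$$

Let $N\to\infty$ and then $k\uparrow E(uv)/J$. The right-hand side tends to $\Gamma(u,v)$. □

### Proof of Theorem 3

Let $A(\theta)=|\sin\theta|^{4/3}$ and $B(\theta)=|\sin\theta|^{2/3}$. For integer $n$, define

$$k_n(\vartheta)=\int_0^\pi A(\theta-\vartheta)B(\theta)e^{2in\theta}\,d\theta.$$

**Lemma 1** *The functions $k_n$ and $k_n'$ have no common zero in $(0,\pi)$. Moreover, for $0\le\vartheta\le\pi$ and $\varphi=\pi/2-\vartheta$,*

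$$J_0(\vartheta):=\frac2\pi k_0(\vartheta)=\frac23\Big(2\cos\frac{2\varphi}3-\cos\frac{4\varphi}3\Big). \tag{10}$$

*Proof* The function $A$ is continuously differentiable and $B$ is absolutely continuous, so $k_n$ is twice continuously differentiable. Below, $A$ is evaluated at $\theta-\vartheta$ and $B$ at $\theta$. Differentiation and integration by parts show that the integrals of $A'B$, $AB'$ and $A'B'$ against $e^{2in\theta}$ are, respectively,

$$-k_n',\qquad k_n'-2ink_n,\qquad 2ink_n'-k_n''.$$

The identity $1+\cot(\theta-\vartheta)\cot\theta=\cot\vartheta\,\{\cot(\theta-\vartheta)-\cot\theta\}$ gives, almost everywhere,

$$AB+\tfrac98A'B'=\cot\vartheta\,\big(\tfrac34A'B-\tfrac32AB'\big).$$

Integrating, we obtain

$$k_n''=(2\cot\vartheta+2in)\,k_n'+\big(\tfrac89-\tfrac83in\cot\vartheta\big)k_n,\qquad0<\vartheta<\pi. \tag{11}$$

A common zero of $k_n$ and $k_n'$ would force $k_n\equiv0$. However, $\int_0^\pi k_n=B_n\int_0^\pi A$, where $B_n=\int_0^\pi B(\theta)e^{2in\theta}d\theta$. Integrating $B'\sin\theta=\frac23B\cos\theta$ against $e^{i(2n+1)\theta}$ gives

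$$(n+\tfrac43)B_{n+1}=(n-\tfrac13)B_n.$$

Since $B_0>0$, no $B_n$ vanishes. This proves the first claim.

For $n=0$, equation (11) reads $k''+2\tan\varphi\,k'-\frac89k=0$ in the variable $\varphi$. Both sides of (10) are even solutions of this equation, so they are proportional. Both equal one at $\vartheta=0$. □

We may assume $\Sigma_0=I$. Fix a two-dimensional subspace $\Pi$, and write the projection of $x$ on it as $r(\cos\theta,\sin\theta)$. Let $\nu_\Pi$ be the law of $\theta$ modulo $\pi$, weighted by $r^2$. It has mass two.

The forms $u=r\sin(\theta-\phi-\vartheta)$ and $v=r\sin(\theta-\phi)$ have unit second moments, and $E(uv)=\cos\vartheta$. For $0\le\vartheta<\pi/2$,

$$\Gamma(u,v)=\frac{\cos^2\vartheta}{J(\vartheta,\phi)^3},\qquad J(\vartheta,\phi)=\int A(\theta-\phi-\vartheta)B(\theta-\phi)\,\nu_\Pi(d\theta).$$

Up to positive multiples, every pair in the definition of $G$ arises in this way. By Fubini's theorem,

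$$\int_0^\pi J(\vartheta,\phi)e^{-2in\phi}\,d\phi=k_n(\vartheta)\int e^{-2in\theta}\,\nu_\Pi(d\theta). \tag{12}$$

*Step 1: rotation-invariant $\nu$.* The function $\Gamma$ depends on the design only through $\nu$, so we may take $x$ standard normal. Then $\nu_\Pi$ is uniform and $J=J_0$. With $y=\cos(2\varphi/3)\in[1/2,1)$, formula (10) gives

$$\frac{\cos^2\vartheta}{J_0(\vartheta)^3}=\frac{27(1-y)(1+2y)^2}{16(1+2y-2y^2)^3}.$$

The logarithmic derivative in $y$ is

$$\frac{3(2y-1)(1-2y^2)}{(1-y)(1+2y)(1+2y-2y^2)}.$$

The maximum is therefore at $y=1/\sqrt2$, that is, at $\vartheta=\pi/8$. Its value is $G_0$.

*Step 2: the inequality.* For any design, (12) with $n=0$ shows that the average of $J(\pi/8,\phi)$ over $\phi$ is $J_0(\pi/8)$. Some $\phi$ thus has $J(\pi/8,\phi)\le J_0(\pi/8)$, and so $G\ge G_0$.

*Step 3: equality in each plane.* Suppose that $G=G_0$. Then

$$J(\vartheta,\phi)\ge(\cos^2\vartheta/G_0)^{1/3}$$

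for all $\phi$ and all $\vartheta\in[0,\pi/2)$. By Step 2 and continuity, equality holds at $\vartheta=\pi/8$ for every $\phi$. Since $J$ is continuously differentiable in $\vartheta$, the derivatives of the two sides also agree there.

Thus neither $J(\pi/8,\phi)$ nor $\partial_\vartheta J(\pi/8,\phi)$ depends on $\phi$. By (12), its derivative in $\vartheta$, and Lemma 1, all Fourier coefficients of $\nu_\Pi$ with $n\ne0$ vanish. Hence $\nu_\Pi$ is uniform for every $\Pi$.

*Step 4: equality on the sphere.* Let $\nu_0$ be the uniform measure of mass $q$, and fix a unit vector $b$. By Step 3, $E(|b^{\mathrm T}x|^\gamma|g^{\mathrm T}x|^{2-\gamma})$ takes its standard normal value for every unit vector $g\perp b$ and every $\gamma\in(0,2)$. Average over $g$, and write $T(\omega)=|b^{\mathrm T}\omega|$. It follows that

$$\int_{0<T<1}\Big(\frac{T}{\sqrt{1-T^2}}\Big)^{\gamma}(1-T^2)\,d\nu$$

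is unchanged when $\nu$ is replaced by $\nu_0$.

A Mellin transform that is finite on an open interval determines its measure. So $T$ has the same distribution on $(0,1)$ under $\nu$ and $\nu_0$. The measure $\nu_0$ puts all its mass there, and the total masses agree, so the two distributions coincide. Both measures are symmetric and $b$ is arbitrary. The Cramér–Wold theorem gives $\nu=\nu_0$.

Finally, a centered elliptical design has rotation-invariant $\nu$ and satisfies Condition 3. The last assertion follows from Theorem 2. □

### Proof of Theorem 4

(a) Let $N=V_E-V_Q$. For $c_0=Ex$, the solution of (7) is $v=1$, $u=\sigma$. Hence $c_0^{\mathrm T}Nc_0=0$.

For $c_1=E(\sigma x)$, the solution is $v=\sigma$ and a linear form $u_1$ with $E(u_1^2/\sigma)=E(\sigma u_1)$. Therefore

$$c_0^{\mathrm T}Nc_1=E\sigma^3-E(\sigma u_1)=E\{(\sigma^2-u_1)^2/\sigma\}>0.$$

The quadratic form of $N$ is thus negative at $c_0-\varepsilon c_1$ for small $\varepsilon>0$.

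(b) The intercept component of $c$ is $Ev$, so $Ev=0$. In the coordinates $(1,\sigma,r)$, every $\Sigma_k$ is block diagonal. Write $v=v_1+v_2$ and $u=u_1+u_2$, with $u_1,v_1$ in the span of $1,\sigma$ and $u_2,v_2$ linear in $r$. Each pair solves (7) for its own block, and all cross terms vanish. It suffices to show $E(u_k^2)\le E(\sigma^2v_k^2)$ whenever $v_k\ne0$.

The second blocks are scalar matrices, so $u_2$ is a positive multiple of $v_2$. Then $\Gamma(u_2,v_2)=1$, and (9) applies.

For the first block, (7) gives $Eu_1=E(\sigma v_1)$ and $E(u_1v_1)=E(u_1^2/\sigma)>0$. The Cauchy–Schwarz inequality gives $\{E(u_1v_1)\}^2\le E(u_1^2/\sigma)E(\sigma v_1^2)$, and hence $E(u_1v_1)\le E(\sigma v_1^2)$. Since $1$ and $v_1$ form an orthogonal basis of the block,

$$E(u_1^2)=(Eu_1)^2+\frac{\{E(u_1v_1)\}^2}{E(v_1^2)}\le\{E(\sigma v_1)\}^2+\frac{\{E(\sigma v_1^2)\}^2}{E(v_1^2)}\le E(\sigma^2v_1^2).$$

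The last step is Bessel's inequality. □

### Proof of Theorem 5

Taking expectations in (6) shows that (b) implies (a).

The converse is a separation argument of the kind used for the S-lemma (Pólik and Terlaky 2007). Let $\mathcal K\subset\mathbb R^3$ be the convex cone of finite sums of vectors

$$(sw_2^2-Csw_1^2,\;h_1w_1d,\;h_2w_2d),$$

where $(s,h_1,h_2)\in\mathcal T$, $(w_1,w_2)\in\mathbb R^2$ and $d=w_2-w_1$.

Suppose that $(1,0,0)\in\mathcal K$. Giving the summands equal probabilities yields random variables that satisfy (5) and $E(sw_2^2)>CE(sw_1^2)$. Let the components of $x$ be a basis of the span of $h_1w_1$ and $h_2w_2$. By (5), $E(w_1x)=E(w_2x)$; call this vector $c$. Then $c^{\mathrm T}W_2c>Cc^{\mathrm T}W_1c$, contrary to (a).

Hence $(1,0,0)\notin\mathcal K$. There is then a nonzero linear functional, with coefficients $(\chi,-2\lambda,-2\mu)$, that is nonpositive on $\mathcal K$ and has $\chi\ge0$. If $\chi=0$, then

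$$d\{(\lambda h_1+\mu h_2)w_1+\mu h_2d\}\ge0\qquad\text{for all }w_1,d.$$

This forces $\lambda h_1+\mu h_2=0$ on $\mathcal T$, which is impossible because $h_2/h_1$ is nonconstant. We may therefore take $\chi=1$. Then (6) is nonnegative for all $w_1,d$, which is (b). □

### Proof of Corollary 1

Take $C=1$, $h_1=1$ and $h_2=h$. The matrix (4) is positive semidefinite exactly when $\mu h=s-\lambda$ and $2\mu h\ge s$. Given the first relation, the second is equivalent to $\lambda\le s/2$. □
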